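# Length of the Regularization Path for a Monotone Hemicontinuous Mapping and Inverse Strongly Monotone Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We study the path $\alpha\mapsto u_\alpha$ generated by the regularization $A+\alpha^\mu\sum_iA_i+\alpha I$, $0<\mu<1$, when the variational inequality for a monotone hemicontinuous mapping $A$ and the equations for finitely many inverse strongly monotone mappings $A_i$ have a common solution. The length of the path over $[\alpha,1]$ is $o(\alpha^{-(1-\mu)/2})$ in every Hilbert space and $o(\alpha^{-(1-\mu)(d-1)/(2d)})$ in dimension $d\ge2$. The first bound is optimal in infinite dimension, the second is optimal for $d=2$, and the optimal exponent in dimension $d$ tends to $(1-\mu)/2$ as $d\to\infty$. In particular, a stability estimate stated by Kim and Buong fails in general, and we give a replacement of optimal order.

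## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\mu\in(0,1)$ is fixed. We put $\nu=1-\mu$.

*Definition 1.1.* A mapping $A:K\to H$ is monotone if $\langle A(x)-A(y),x-y\rangle\ge0$ for $x,y\in K$. It is hemicontinuous if its restriction to each segment in $K$ is weakly continuous.

*Definition 1.2.* Given $\lambda>0$, a mapping $B:K\to H$ is $\lambda$-inverse strongly monotone if

$$\langle B(x)-B(y),x-y\rangle\ge\lambda\|B(x)-B(y)\|^2\quad\forall x,y\in K.\tag{1.1}$$

By a *problem in $H$* we mean a set $K$, a monotone hemicontinuous mapping $A$, and $\lambda_i$-inverse strongly monotone mappings $A_i$, $i=1,\dots,N$, such that $VI(K,A)\cap S\ne\emptyset$. Here

$$VI(K,A)=\{u\in K:\langle A(u),v-u\rangle\ge0\ \ \forall v\in K\},\qquad S=\bigcap_{i=1}^N\{u\in K:A_i(u)=0\}.$$

To find a point of this intersection, Kim and Buong [1] used the regularized problem of finding $u_\alpha\in K$ with

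$$\Big\langle A(u_\alpha)+\alpha^\mu\sum_{i=1}^NA_i(u_\alpha)+\alpha u_\alpha,\ v-u_\alpha\Big\rangle\ge0\quad\forall v\in K.\tag{1.2}$$

**Theorem 1.3** (see [1, Theorem 2.4(i), (ii), and (2.17)]). *For every problem and every $\alpha>0$, inequality (1.2) has exactly one solution. As $\alpha\to0$, it converges strongly to the element $u^*$ of least norm in $VI(K,A)\cap S$.*

We ask how far $u_\alpha$ travels on its way to $u^*$. The path is locally Lipschitz, as shown below, so the quantity in question is

$$L(\alpha)=\int_\alpha^1\|u'_s\|\,ds,\qquad u_s'=\frac{du_s}{ds}.\tag{1.3}$$

This is the total drift of the target followed by an iterative regularization method.

When all $A_i$ vanish, (1.2) is the Browder–Tikhonov method [2], for which the estimate

$$\|u_\alpha-u_\beta\|\le M\frac{|\alpha-\beta|}{\alpha}\tag{1.4}$$

is classical [3]. It implies $L(\alpha)\le M\log(1/\alpha)$. Even in this case, the whole path can have infinite length in the plane, as shown by Torralba and, for smooth convex functions, by Bolte and Pauwels [4].

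Estimate (1.4) is asserted for (1.2) in [1, Theorem 2.4(iii)] and is used there to analyze an inertial proximal point algorithm. Later, Qu and Staudigl [5] and Peypouquet, Qu, and Staudigl [6, Proposition 8] studied Lipschitz dependence on two independent weights. For the weights $\alpha^\mu$ and $\alpha$, the argument of [6] gives $\|u'_\alpha\|=O(\alpha^{\mu-2})$, hence $L(\alpha)=O(\alpha^{-\nu})$. We know of no earlier lower bound of power type for (1.3), and of no bound for this path that depends on the dimension.

In this paper we show that $L(\alpha)$ can grow like a power of $1/\alpha$, so that (1.4) is false for (1.2), and that the power depends on the dimension. Put

$$\theta(H)=\sup_{\text{problems in }H}\ \limsup_{\alpha\to0}\frac{\log(1+L(\alpha))}{\log(\alpha^{-\nu/2})}.$$

We prove that

$$\theta(\mathbf R)=0,\qquad\theta(\mathbf R^2)=\tfrac12,\qquad\theta(H)=1\ \text{ if }\dim H=\infty,\tag{1.5}$$

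and that, with an absolute constant $C$,

$$\max\Big\{\frac12,\ 1-\frac{C\log d}{d^{1/3}}\Big\}\le\theta(\mathbf R^d)\le1-\frac1d\qquad(d\ge2).\tag{1.6}$$

We do not determine the exact value of $\theta(\mathbf R^d)$ for $d\ge3$.

Several ideas are borrowed from other subjects. The upper bound in (1.6) adapts the mean width method for steepest descent and self-contracted curves [7, 8]. The infinite-dimensional example couples one coordinate to a continuous spectrum, as in the Friedrichs model [9]. The lower bound for large $d$ combines a low-rank approximation of the "greater than" matrix (cf. [10]) with a self-similar construction suggested by vertical curves in the Heisenberg group [11].

## 2. Main Results

We use two known results.

**Lemma 2.1** (see [12]). *A nonexpansive mapping from a subset of $\mathbf R^d$ into $\mathbf R^d$ has a nonexpansive extension to $\mathbf R^d$.*

A mapping $B$ is $1$-inverse strongly monotone exactly when $2B-I$ is nonexpansive. Such mappings therefore have the same extension property.

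**Lemma 2.2** (see [13]). *There is an absolute constant $C$ with the following property. If $0<\tau<1$ and $X$ is a finite subset of a Euclidean space with $|X|\ge2$, then there is a linear mapping $\Phi$ into $\mathbf R^r$, $r\le C\tau^{-2}\log|X|$, such that $\big|\|\Phi x\|^2-\|x\|^2\big|\le\tau\|x\|^2$ for all $x\in X$.*

For a given problem, set

$$B=\sum_{i=1}^NA_i,\quad\lambda=\Big(\sum_{i=1}^N\lambda_i^{-1}\Big)^{-1},\quad R=\|u^*\|,\quad x_\alpha=u_\alpha-u^*,\quad\omega(\alpha)=\lambda^{-1/2}\alpha^{-\nu/2}.$$

Then $B(u^*)=0$, and $B$ is $\lambda$-inverse strongly monotone by the Cauchy–Schwarz inequality.

**Lemma 2.3.** *For all $\alpha,\beta>0$, we have $\|u_\alpha\|\le R$, $\|x_\alpha\|\le R$, and*

$$\lambda\|B(u_\alpha)\|^2\le\langle B(u_\alpha),x_\alpha\rangle\le-\alpha^\nu\langle u_\alpha,x_\alpha\rangle\le\alpha^\nu\min\Big\{\frac{R^2}4,\ R\|x_\alpha\|\Big\},\tag{2.1}$$

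$$\beta\|u_\beta-u_\alpha\|^2+\lambda\beta^\mu\|B(u_\beta)-B(u_\alpha)\|^2\le\big\langle(\alpha^\mu-\beta^\mu)B(u_\alpha)+(\alpha-\beta)u_\alpha,\ u_\beta-u_\alpha\big\rangle.\tag{2.2}$$

*Proof.* The first inequality in (2.1) is (1.1). For the second, take $v=u^*$ in (1.2) and use $\langle A(u_\alpha),x_\alpha\rangle\ge\langle A(u^*),x_\alpha\rangle\ge0$. Thus

$$0\le-\langle u_\alpha,x_\alpha\rangle=\frac{R^2}4-\Big\|u_\alpha-\frac{u^*}2\Big\|^2,$$

which gives the norm bounds and the last inequality in (2.1).

Next, add (1.2) for $\alpha$, with $v=u_\beta$, to (1.2) for $\beta$, with $v=u_\alpha$. Since $A$ is monotone,

$$\langle\alpha^\mu B(u_\alpha)-\beta^\mu B(u_\beta)+\alpha u_\alpha-\beta u_\beta,\ u_\beta-u_\alpha\rangle\ge0.$$

Rearranging and applying (1.1) gives (2.2). $\square$

Our first theorem holds in any dimension. Part (i) combines the argument of [6, Proposition 8] with the residual bound (2.1), a version of which is [1, (2.15)].

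**Theorem 2.4.** *For every problem in $H$, the following statements hold.*

(i) *If $0<\alpha<\beta$, then*

$$\|u_\alpha-u_\beta\|\le R\Big(1+\frac\mu2\,\omega(\alpha)\Big)\frac{\beta-\alpha}\beta.\tag{2.3}$$

(ii) *As $\alpha\to0$, we have $\|u'_\alpha\|=o(\alpha^{-(3-\mu)/2})$ outside a null set, and $L(\alpha)=o(\alpha^{-\nu/2})$.*

(iii) *Suppose that $B$ has a convex potential, that is, a function $\varphi:K\to\mathbf R$ with $\varphi(v)\ge\varphi(u)+\langle B(u),v-u\rangle$ for all $u,v\in K$. Then*

$$\int_0^\infty\alpha\|u_\alpha'\|^2\,d\alpha\le\frac{R^2}2,\qquad L(\alpha)\le R\sqrt{\tfrac12\log(1/\alpha)}\quad(0<\alpha\le1).$$

*Proof.* (i) By (2.1), $\alpha^{-\nu}\|B(u_\alpha)\|\le R\,\omega(\alpha)/2$. Insert this and $\beta^\mu-\alpha^\mu\le\mu\alpha^{-\nu}(\beta-\alpha)$ into (2.2).

(ii) By (i), $u_\alpha$ and $B(u_\alpha)$ are locally Lipschitz in $\alpha$, hence differentiable almost everywhere. Dividing (2.2) by $(\beta-\alpha)^2$ and letting $\beta\to\alpha$, we obtain, almost everywhere,

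$$\alpha\|u'_\alpha\|^2+\lambda\alpha^\mu\Big\|\frac d{d\alpha}B(u_\alpha)\Big\|^2\le-\mu\alpha^{-\nu}\langle B(u_\alpha),u'_\alpha\rangle-\langle u_\alpha,u'_\alpha\rangle.\tag{2.4}$$

With (2.1), this yields $\alpha\|u'_\alpha\|\le R+\mu\,\omega(\alpha)\sqrt{R\|x_\alpha\|}$. Since $x_\alpha\to0$, the first assertion follows, and integration gives the second.

(iii) We may assume $\varphi(u^*)=0$. Then $0\le\varphi(u_\alpha)\le\langle B(u_\alpha),x_\alpha\rangle$, and $\varphi(u_\alpha)$ is locally Lipschitz with derivative $\langle B(u_\alpha),u'_\alpha\rangle$ almost everywhere. Put

$$V(\alpha)=\tfrac12\|u_\alpha\|^2+\mu\alpha^{-\nu}\varphi(u_\alpha).$$

By (2.4), $V'(\alpha)\le-\alpha\|u'_\alpha\|^2$. By (2.1),

$$0\le V(\alpha)\le\tfrac12\|u_\alpha\|^2-\langle u_\alpha,x_\alpha\rangle=\tfrac12\big(R^2-\|x_\alpha\|^2\big).$$

This proves the integral bound. The bound for $L$ follows by the Cauchy–Schwarz inequality. $\square$

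Part (iii) applies to every problem in $\mathbf R$, and to $A_i=I-P_{K_i}$, where $P_{K_i}$ is the projection onto a closed convex set. Without a potential, (ii) cannot be improved, even for affine mappings. We call a positive function $\eta$ on $(0,1]$ a *gauge* if $\eta(\alpha)\to0$ as $\alpha\to0$.

**Theorem 2.5.** *Let $H$ be infinite-dimensional, and let $c_j>0$ satisfy $\sum_{j\ge1}c_j^2<\infty$. There is a problem with $K=H$, $N=1$, $\lambda_1=1/2$, and continuous affine mappings $A,A_1$, such that*

$$\|u'_\alpha\|\ge\frac{\mu c_j}{600}\,\alpha^{-(3-\mu)/2}\qquad\text{for all }\alpha\in[2^{-j},2^{1-j}],\ j\ge1.\tag{2.5}$$

*For every gauge $\eta$, the $c_j$ can be chosen so that $\limsup_{\alpha\to0}\alpha^{\nu/2}L(\alpha)/\eta(\alpha)=\infty$.*

*Proof.* Put $a_j=2^{-j}$ and $w_j=a_j^{-\nu/2}$. Let $H_j=\mathbf R\times L^2((0,3w_j);\mathbf C)$, with the real inner product $z\tilde z+\operatorname{Re}\int f\overline{\tilde f}\,d\xi$. Define

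$$G_j(z,f)=a_j\Big(-\operatorname{Re}\int f\,d\xi,\ \ z-\mathrm i\xi f\Big),\qquad T_j(z,f)=a_j^\nu\big(z,\ (1+\mathrm iw_j)f\big).$$

For $x\in H_j$, we have

$$\langle G_jx,x\rangle=0,\qquad\langle T_jx,x\rangle=a_j^\nu\|x\|^2,\qquad\|T_jx\|^2\le2a_j^\nu\|x\|^2.$$

Also $\|G_j\|\le a_j(\sqrt{3w_j}+3w_j)\le5$.

Identify $\bigoplus_jH_j$ with a closed subspace of $H$. Let $G=\bigoplus G_j$ and $T=\bigoplus T_j$ on this subspace, and let $G=0$ and $T=I$ on its orthogonal complement. Let $p\in\bigoplus_jH_j$ have components $(c_j,0)$, and set

$$A(u)=G(u-p),\qquad A_1(u)=T(u-p).$$

These mappings form a problem with $\lambda_1=1/2$ and $u^*=p$. Its path $x_\alpha=-\alpha(G+\alpha^\mu T+\alpha I)^{-1}p$ is smooth.

Fix $j$, write $\alpha=a_jt$ with $1\le t\le2$, and let $(z,f)$ be the component of $x_\alpha$ in $H_j$. Put

$$\rho=t+t^\mu\in[2,4],\qquad D=\rho+\mathrm i(t^\mu w_j-\xi).$$

Then (1.2) reads $\rho z-\operatorname{Re}\int f\,d\xi=-tc_j$ and $z+Df=0$. Hence

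$$f=-\frac zD,\qquad z\Big(\rho+\int_0^{3w_j}\frac\rho{|D|^2}\,d\xi\Big)=-tc_j.$$

The integral lies between $0$ and $\pi$, so $|z|\ge c_j/8$.

Let a dot denote differentiation in $t$. The unit interval $t^\mu w_j<\xi<t^\mu w_j+1$ is contained in $(0,3w_j)$. On it, $|D|^2\le17$ and

$$\operatorname{Im}(\dot D\overline D)=\rho\mu t^{-\nu}w_j+\dot\rho\,(\xi-t^\mu w_j)\ge\mu w_j.$$

Since $\dot f/f=\dot z/z-\dot D/D$ and $\dot z/z$ is real, on this interval we get

$$|\dot f|\ge\frac{|z|\operatorname{Im}(\dot D\overline D)}{|D|^3}\ge\frac{\mu c_jw_j}{600}.$$

Thus $\|u'_\alpha\|\ge\mu c_jw_j/(600a_j)$. This gives (2.5), and also $a_j^{\nu/2}L(a_j)\ge\mu c_j/600$. As $\eta(a_j)\to0$, there is a positive square-summable sequence with $\limsup_jc_j/\eta(a_j)=\infty$, which proves the last assertion. $\square$

For $c_j=1/j$, the speed of this path is within a logarithmic factor of $\alpha^{-(3-\mu)/2}$ at every small $\alpha$. In finite dimension such a speed cannot be maintained, because of the following geometric fact.

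**Lemma 2.6.** *Let $d\ge2$ and $\delta\ge0$. Let $x_1,\dots,x_n,y_1,\dots,y_n$ lie in the closed unit ball of $\mathbf R^d$ and satisfy $\langle y_i,x_j\rangle\le\delta$ whenever $j<i$. Then*

$$\sum_{i=1}^n\langle y_i,x_i\rangle\le4n\delta+C_d\,n^{1-2/d},$$

*where $C_d$ depends only on $d$.*

*Proof.* Let $Y_0=\mathbf R^d$ and $Y_i=\{y:\langle y,x_j\rangle\le\delta\text{ for all }j\le i\}$. Put

$$\phi_i(v)=\operatorname{dist}(v,Y_i),\qquad V_i=\int_{\|v\|\le5}\phi_i(v)\,\|v\|^{-1-d/2}\,dv.$$

The sets $Y_i$ decrease and contain $0$. Therefore

$$0=V_0\le V_1\le\dots\le V_n\le\int_{\|v\|\le5}\|v\|^{-d/2}\,dv<\infty.\tag{2.6}$$

Fix $i$ with $k_i:=\langle y_i,x_i\rangle>4\delta$. Choose orthonormal coordinates in which $x_i$ is a positive multiple of the first basis vector and $y_i=(\xi,\zeta,0,\dots,0)$ with $\zeta\ge0$. Then $\xi=k_i/\|x_i\|\ge k_i$, and

$$Y_i\subset\{v:v_1\le\xi/4\},\qquad\sigma y_i\in Y_{i-1}\quad(0\le\sigma\le1).$$

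Put $\rho=\|y_i\|$ and $\tau=\frac12\sqrt{\rho\xi/d}$, and consider the box

$$Q=[2\rho,3\rho]\times[\zeta/2,\ \zeta+\tau]\times[0,\tau]^{d-2}.$$

For $v\in Q$, choose $\sigma\in[1/2,1]$ with $|v_2-\sigma\zeta|\le\tau$. Since $v_1-\sigma\xi\ge\rho$,

$$\phi_{i-1}(v)\le\|v-\sigma y_i\|\le v_1-\sigma\xi+\frac{d\tau^2}{2\rho}\le v_1-\frac{3\xi}8.$$

On the other hand, $\phi_i(v)\ge v_1-\xi/4$. Hence $\phi_i-\phi_{i-1}\ge\xi/8$ on $Q$.

Every $v\in Q$ satisfies $\|v\|\le5\rho\le5$. The second side of $Q$ has length

$$\frac\zeta2+\tau\ge\frac{\zeta+\xi}{2\sqrt d}\ge\frac\rho{2\sqrt d}.$$

So $Q$ has volume at least $c_d\,\rho^{1+d/2}\xi^{d/2-1}$, and

$$V_i-V_{i-1}\ge c_d'\,\xi^{d/2}\ge c_d'\,k_i^{d/2},$$

with positive constants depending only on $d$. By (2.6), the sum of $k_i^{d/2}$ over all $i$ with $k_i>4\delta$ is bounded in terms of $d$. By Hölder's inequality, the sum of these $k_i$ is at most $C_dn^{1-2/d}$. The other indices contribute at most $4n\delta$. $\square$

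**Theorem 2.7.** *Let $d\ge2$. For every problem in $\mathbf R^d$ and every $a>0$ with $\omega(a)\ge1$,*

$$\int_a^{2a}\|u'_\alpha\|\,d\alpha\le C_{d,\mu}\,R\,\omega(a)^{1-1/d},\tag{2.7}$$

*where $C_{d,\mu}$ depends only on $d$ and $\mu$. Moreover, $L(\alpha)=o(\alpha^{-\nu(d-1)/(2d)})$ as $\alpha\to0$.*

*Proof.* If $R=0$, the path is constant. Otherwise, replace $K$ by $K/R$ and each mapping $F$ of the problem by $R^{-1}F(R\,\cdot)$. This preserves $\lambda$ and allows us to assume $R=1$.

Write $\omega=\omega(a)$, and for $1\le t\le2$ put

$$x(t)=x_{at},\qquad y(t)=\omega^{-1}a^{-\nu}B(u_{at}),\qquad r=\max_{1\le t\le2}\|x(t)\|.$$

We may assume $0<r\le1$. By (2.1),

$$\|y(t)\|\le1,\qquad0\le\langle y(t),x(t)\rangle\le\frac{2r}\omega.\tag{2.8}$$

Let $1\le s<t\le2$. The right side of (2.2), with $\alpha=as$ and $\beta=at$, is nonnegative. Therefore

$$(t^\mu-s^\mu)\,\omega\,\langle y(s),x(t)-x(s)\rangle\le2r(t-s).$$

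Since $t^\mu-s^\mu\ge\mu(t-s)/2$, this and (2.8) give

$$\langle y(s),x(t)\rangle\le\frac{6r}{\mu\omega}\qquad(1\le s\le t\le2).\tag{2.9}$$

Now let $E=\int_1^2(\|\dot x\|^2+\|\dot y\|^2)\,dt$, which is finite because $x$ and $y$ are Lipschitz. Multiplying (2.4) by $at^\nu$, we find

$$t^{1+\nu}\|\dot x\|^2+t\|\dot y\|^2\le-\mu\omega\langle y,\dot x\rangle+2\|\dot x\|.$$

As $2\|\dot x\|\le2+\|\dot x\|^2/2$, it follows that

$$\frac E2\le2-\mu\omega\int_1^2\langle y,\dot x\rangle\,dt.\tag{2.10}$$

Take $n=\lceil2\omega\rceil\le3\omega$, $t_i=2-i/n$, and $I_i=[t_i,t_{i-1}]$. Put $k_i=\langle y(t_{i-1}),x(t_i)\rangle$. By (2.8) and the Cauchy–Schwarz inequality,

$$\begin{aligned}-\int_{I_i}\langle y,\dot x\rangle\,dt&\le\langle y(t_{i-1}),x(t_i)-x(t_{i-1})\rangle+\int_{I_i}\|\dot y\|\,dt\int_{I_i}\|\dot x\|\,dt\\&\le k_i+\frac1{2n}\int_{I_i}\big(\|\dot x\|^2+\|\dot y\|^2\big)\,dt.\end{aligned}$$

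Sum over $i$ and insert the result into (2.10). Since $\mu\omega/(2n)\le1/4$, we obtain

$$E\le8+4\mu\omega\sum_{i=1}^nk_i.$$

By (2.9), Lemma 2.6 applies to $x_i=x(t_i)/r$ and $y_i=y(t_{i-1})$, with $\delta=6/(\mu\omega)$. It gives $\sum_ik_i\le r\,(72/\mu+C_dn^{1-2/d})$. Hence, with $C$ depending only on $d$ and $\mu$,

$$\int_a^{2a}\|u'_\alpha\|\,d\alpha\le\sqrt E\le3+C\sqrt r\,\omega^{1-1/d}.\tag{2.11}$$

This proves (2.7). For $a=2^{-j}$, the numbers $\omega(a)^{1-1/d}$ grow geometrically, while $r\to0$ by Theorem 1.3. Summing (2.11) over $j$ proves the last assertion. $\square$

For the lower bounds in finite dimension, we need many vectors that are ordered, with a margin, by a skew-symmetric form. Let $e$ be the first basis vector of $\mathbf R^d$.

**Lemma 2.8.** *There are an absolute constant $C$ and numbers $q_d$, $d\ge2$, with*

$$q_2=1,\qquad0<q_d\le\min\{1,\ Cd^{-1/3}\log d\},$$

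*such that the following holds. For arbitrarily large $n$, there are a skew-symmetric matrix $J$ with $\|J\|\le1$ and vectors $v_1,\dots,v_n\in\mathbf R^d$ satisfying*

$$\langle v_i,e\rangle=1,\qquad\|v_i\|\le3,\qquad\langle Jv_i,v_j\rangle\ge n^{-q_d}\quad(i<j).\tag{2.12}$$

*Proof.* In the plane, take $v_i=(1,i/n)$ and $J(s,z)=(-z,s)$. Adding zero coordinates shows that the exponent $1$ is available for every $d\ge2$. It remains to treat large $d$.

Let $m\ge1$, and order $\Sigma=\{0,1\}^m$ lexicographically. Take orthonormal vectors $e_\pi$ indexed by the binary words $\pi$ of length less than $m$. For $i\in\Sigma$, put

$$\xi_i=\sum_{l:\,i_l=0}e_{i_1\dots i_{l-1}},\qquad\zeta_i=\sum_{l:\,i_l=1}e_{i_1\dots i_{l-1}}.$$

Then $\|\xi_i\|^2+\|\zeta_i\|^2=m$. Also, $\langle\xi_i,\zeta_j\rangle$ equals $1$ if $i<j$ and $0$ otherwise.

Apply Lemma 2.2, with $\tau=1/(4m)$, to the vectors $\xi_i$, $\zeta_j$, and $\xi_i\pm\zeta_j$. We obtain a mapping $\Phi$ into $\mathbf R^r$, where $2r+2\le C_1m^3$ for an absolute constant $C_1$. By polarization,

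$$|\langle\Phi\xi_i,\Phi\zeta_j\rangle-\langle\xi_i,\zeta_j\rangle|\le\tfrac14.$$

On $\mathbf R^r\times\mathbf R^r$, consider the form $\Omega((\xi,\zeta),(\xi',\zeta'))=\langle\xi,\zeta'\rangle-\langle\zeta,\xi'\rangle$. With $y_i=(2m)^{-1/2}(\Phi\xi_i,\Phi\zeta_i)$ and $\rho=1/(48m)$, we have

$$\|y_i\|\le1,\qquad\Omega(y_i,y_j)\ge\frac1{4m}=12\rho\quad(i<j).$$

We now iterate this configuration without increasing the dimension. For words $P$ over the alphabet $\Sigma$, define $W_\emptyset=0$, $Z_\emptyset=0$, and

$$W_{iP}=y_i+\rho W_P,\qquad Z_{iP}=\rho^2Z_P-\rho\,\Omega(y_i,W_P).$$

By induction, $\|W_P\|\le2$ and $|Z_P|\le3\rho$. Put $k(P,Q)=Z_Q-Z_P+\Omega(W_P,W_Q)$. Expanding and using the skew-symmetry of $\Omega$, we get

$$k(iP,iQ)=\rho^2k(P,Q),\qquad k(iP,jQ)\ge12\rho-6\rho-4\rho-4\rho^2\ge\rho\quad(i<j).$$

Consequently, $k(P,Q)\ge\rho^{2\ell}$ whenever $P<Q$ are words of length $\ell$ in the lexicographic order.

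Set $v_P=(1,Z_P,W_P)\in\mathbf R^{2r+2}$ and $J(s,z,\xi,\zeta)=(-z,s,-\zeta,\xi)$. Then $\|v_P\|\le3$ and $\langle Jv_P,v_Q\rangle=k(P,Q)$. There are $n=2^{m\ell}$ words of length $\ell$, and

$$\rho^{2\ell}=n^{-q},\qquad q=\frac{2\log_2(48m)}m.$$

For large $d$, take the largest $m$ with $C_1m^3\le d$, add zero coordinates, and put $q_d=q$. Since $\ell$ is arbitrary, the lemma follows. $\square$

**Theorem 2.9.** *Let $d\ge2$, let $q_d$ be as in Lemma 2.8, and let $\eta$ be a gauge. There is a problem with $K=\mathbf R^d$ and $N=1$, in which both $A$ and $A_1$ are $1$-inverse strongly monotone, such that*

$$\limsup_{\alpha\to0}\frac{\alpha^{\nu/(2+2q_d)}L(\alpha)}{\eta(\alpha)}=\infty.\tag{2.13}$$

*In particular, the bound $L(\alpha)=o(\alpha^{-\nu/4})$ in the plane cannot be improved.*

*Proof.* Write $q=q_d$ and $p=-e$. We prescribe the two mappings at countably many points and then extend them. Call two triples $(u,f,g)$ and $(\tilde u,\tilde f,\tilde g)$ *compatible* if

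$$\langle f-\tilde f,u-\tilde u\rangle>\|f-\tilde f\|^2,\qquad\langle g-\tilde g,u-\tilde u\rangle>\|g-\tilde g\|^2.\tag{2.14}$$

We first construct a finite block of triples. Fix $0<\varepsilon\le1/144$, and take $n\ge2$, $J$, and $v_1,\dots,v_n$ as in (2.12). Define $w$, $a$, and $t_i$ by

$$w=\frac{150\,n^{1+q}}{\mu\varepsilon},\qquad a^\nu=\frac1{2(1+w^2)},\qquad t_i=2-\frac in.$$

Let $\sigma_i=\varepsilon$ for odd $i$ and $\sigma_i=2\varepsilon$ for even $i$. For $1\le i\le n$, put

$$x_i=\sigma_iv_i,\qquad p_i=p+x_i,\qquad g_i=a^\nu(x_i+wJx_i),\qquad f_i=-(at_i)^\mu g_i-at_ip_i.\tag{2.15}$$

Put also $x_0=0$ and $(p_0,f_0,g_0)=(p,0,0)$. We claim that, for fixed $\varepsilon$ and large $n$, the triples $(p_i,f_i,g_i)$, $0\le i\le n$, are pairwise compatible.

The $x_i$ are distinct by (2.12), and

$$\langle g_i-g_j,x_i-x_j\rangle=a^\nu\|x_i-x_j\|^2,\qquad\|g_i-g_j\|^2\le\tfrac12a^\nu\|x_i-x_j\|^2.$$

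This gives the second inequality in (2.14). For the first, write, for $i\ge1$,

$$f_i=-a(t_i^\mu wJx_i+h_i),\qquad h_i=t_ip+(t_i+t_i^\mu)x_i.$$

Here $\|x_i\|\le6\varepsilon$ and $\|h_i\|\le3$. We have

$$\langle f_i,x_i\rangle=a\big(t_i\sigma_i-(t_i+t_i^\mu)\|x_i\|^2\big)\ge a(\sigma_i-36\sigma_i^2)\ge\frac{a\varepsilon}2.$$

If $1\le i<j\le n$, then $t_i^\mu-t_j^\mu\ge\mu/(2n)$, and so

$$\begin{aligned}\langle f_i-f_j,x_i-x_j\rangle&=aw(t_i^\mu-t_j^\mu)\langle Jx_i,x_j\rangle-a\langle h_i-h_j,x_i-x_j\rangle\\&\ge75a\varepsilon-72a\varepsilon\ge\frac{a\varepsilon}2.\end{aligned}$$

On the other hand, $\|f_i\|\le a(w+3)$, so that for all $0\le i,j\le n$,

$$\|f_i-f_j\|^2\le40a^2(1+w^2)=20a^{1+\mu}.$$

Since $a\to0$ as $n\to\infty$, the last quantity is less than $a\varepsilon/2$ for large $n$. The claim is proved. Compatibility with $(p,0,0)$ also gives

$$\|p_i-p\|\le6\varepsilon,\qquad\|f_i\|\le6\varepsilon,\qquad\|g_i\|\le6\varepsilon.\tag{2.16}$$

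Now we choose blocks successively, for $m=1,2,\dots$. The finitely many triples already chosen, other than $(p,0,0)$, are compatible with $(p,0,0)$. As (2.14) is strict, they are compatible with all triples near $(p,0,0)$. By (2.16), we can fix $\varepsilon$ for the $m$th block so small that they are compatible with all its triples, however large $n$ is. We then take $n$ so large that the claim holds and

$$a<\frac1{2m},\qquad m\,\eta(a)\le\frac\varepsilon2\Big(\frac{\mu\varepsilon}{300}\Big)^{1/(1+q)}.\tag{2.17}$$

All the resulting triples $(u,f,g)$ are pairwise compatible. In particular, their first components are distinct. By Lemma 2.1, the assignments $A(u)=f$ and $A_1(u)=g$ extend to $1$-inverse strongly monotone mappings of $\mathbf R^d$. Both vanish at $p$, so they form a problem.

In each block, (2.15) and the uniqueness in Theorem 1.3 show that $u_{at_i}=p_i$ for $1\le i\le n$. Since $|\langle p_{i+1}-p_i,e\rangle|=\varepsilon$, we get $L(a)\ge(n-1)\varepsilon\ge n\varepsilon/2$. Also

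$$a^{-\nu/2}\le2w=\frac{300\,n^{1+q}}{\mu\varepsilon}.$$

Together with (2.17), these inequalities give $a^{\nu/(2+2q)}L(a)\ge m\,\eta(a)$ for the $m$th block. This proves (2.13). $\square$

**Corollary 2.10.** *Relations (1.5) and (1.6) hold. In every real Hilbert space of dimension at least two, there is a problem for which (1.4) fails for every constant $M$.*

*Proof.* The upper bounds follow from Theorems 2.4 and 2.7. The lower bounds follow from Theorems 2.5 and 2.9 with $\eta(\alpha)=1/\log(2/\alpha)$, because $1/(1+q_d)\ge\max\{1/2,\,1-q_d\}$. In these examples, $L(\alpha)$ is not $O(\log(1/\alpha))$, which excludes (1.4). $\square$

*Remark 2.11.* The proof of (1.4) in [1] treats $|\alpha^\mu-\beta^\mu|$ as $O(|\alpha-\beta|)$, which is not valid uniformly near zero. In the convergence proof for the inertial algorithm [1, Theorem 2.6], estimate (1.4) serves only to bound $\|u_{\alpha_{n+1}}-u_{\alpha_n}\|$. With (2.3) in its place, that proof goes through if condition (iv) there is replaced by the sufficient condition

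$$\lim_{n\to\infty}\frac{\alpha_n-\alpha_{n+1}}{\alpha_n^2\,\alpha_{n+1}^{\nu/2}}=0.$$

This holds for $\alpha_n=(1+n)^{-s}$ with $0<s<2/(3-\mu)$, and so covers the choices in [1, Remark 2.7].

## References

[1] J. K. Kim and N. Buong, "Regularization inertial proximal point algorithm for monotone hemicontinuous mapping and inverse strongly monotone mappings in Hilbert spaces," *Journal of Inequalities and Applications*, vol. 2010, Article ID 451916, 2010.

[2] F. E. Browder, "Existence and approximation of solutions of nonlinear variational inequalities," *Proceedings of the National Academy of Sciences of the USA*, vol. 56, pp. 1080–1086, 1966.

[3] Y. Alber and I. Ryazantseva, *Nonlinear Ill-Posed Problems of Monotone Type*, Springer, Dordrecht, 2006.

[4] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

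[5] S. Qu and M. Staudigl, "Tikhonov regularized exterior penalty dynamics for constrained variational inequalities," arXiv:2403.13460, 2024.

[6] J. Peypouquet, S. Qu, and M. Staudigl, "Asymptotic behavior of penalty dynamics for constrained variational inequalities," arXiv:2503.03902, 2025.

[7] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, pp. 211–227, 1991.

[8] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *Journal of Geometric Analysis*, vol. 25, pp. 1211–1239, 2015.

[9] K. O. Friedrichs, "On the perturbation of continuous spectra," *Communications on Pure and Applied Mathematics*, vol. 1, pp. 361–406, 1948.

[10] N. Alon, T. Lee, A. Shraibman, and S. Vempala, "The approximate rank of a matrix and its algorithmic applications," in *Proceedings of the 45th ACM Symposium on Theory of Computing*, pp. 675–684, 2013.

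[11] G. Antonelli and R. Young, "Vertical curves and vertical fibers in the Heisenberg group," preprint, 2024.

[12] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, pp. 77–108, 1934.

[13] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemporary Mathematics*, vol. 26, pp. 189–206, 1984.
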